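# Sharp Limits of Block-Counter-Triangular Preconditioners for PDE-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's block-counter preconditioners for distributed control solve only with the mass matrix $M$. Zhang and Huang analyzed them through an eigenvector condition number and an asymptotic convergence factor. We determine how far these two quantities can be improved when the counter-diagonal blocks remain multiples of $M$ and the blocks below them are $M$ times arbitrary polynomials in $M^{-1}K$. Here $K$ is the symmetric positive definite stiffness matrix, and convergence factors are taken over the spectral interval of $M^{-1}K$.

Let $\kappa\ge2$ be the ratio of the extreme eigenvalues of $I+2\beta(M^{-1}K)^2$. The infimum of the convergence factor is exactly $(\kappa^{1/6}-1)/(\kappa^{1/6}+1)$. Suppose further that the degree is at most $D$ and that the eigenvector condition number, in the best block-weighted mass norm, is at most $\chi_*$, where $\chi_*$ exceeds an absolute constant. Then the least asymptotic number of steps per digit has the order
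$$\max\{\kappa^{1/6},\ \kappa^{1/4}/(D+1),\ \kappa^{1/4}/\sqrt{\chi_*}\},$$
against $\kappa^{1/2}$ for Bai's preconditioners. For $Q_1$ elements on uniform meshes of the square and the cube, the lower bounds also hold, up to a constant factor, for the worst-case GMRES residual during the first $1/(33(2D+1)h)$ steps.

*Mathematics subject classification:* 65F08, 65F10.

*Key words:* PDE-constrained optimization, GMRES method, Preconditioner, Lower bound, Condition number, Asymptotic convergence factor.

## 1. Introduction

Consider the distributed control problem
$$\min_{u,f}\ \tfrac12\|u-u_*\|_2^2+\beta\|f\|_2^2\quad\text{subject to}\quad-\nabla^2u=f\ \text{ in }\Omega ,$$
with given boundary data and $\beta>0$. Its Galerkin discretization gives the optimality system
$$A\mathbf x\equiv\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}\begin{pmatrix}\mathbf f\\\mathbf u\\\boldsymbol\lambda\end{pmatrix}=\begin{pmatrix}\mathbf 0\\\mathbf b\\\mathbf d\end{pmatrix}.\tag{1.1}$$
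We assume throughout that $M,K\in\mathbb R^{m\times m}$ are symmetric positive definite. Bai [1] proposed the preconditioners
$$P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},\qquad P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K\\-M&K&0\end{pmatrix},$$
which need no solve with $K$. Zhang and Huang [15] estimated the eigenvector condition numbers and the convergence factors for both, and asked for a better condition number bound for $P_{BCT}$.

Solves with $K$ are also avoided by the preconditioners $P_{BS}$ and $P_{BLT}$ of Zhang and Zheng [14] and by $P_3$ and $P_4$ of Ke and Ma [8]; see [11] for a comparison. Mass preconditioning is known to be mesh independent when $\beta=h^4$ [10]. We ask what can be gained for larger $\beta$ by changing the blocks below the counter-diagonal.

Put $\alpha=\sqrt{2\beta}$ and $L=\alpha M^{-1}K$. Let $t_1,\dots,t_m$ be the eigenvalues of $L$, with extreme values $t_-<t_+$, and define
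$$\mathcal I=[t_-,t_+],\qquad\kappa=\frac{1+t_+^2}{1+t_-^2}.$$
On quasi-uniform meshes with $\beta\le1$, the number $\kappa$ has the order $1+\beta h^{-4}$.

Let $S=\operatorname{diag}(\alpha^{-1}I,I,\alpha I)$. We say that $P$ has the real $3\times3$ *symbol* $\hat P(t)$ if the blocks of $SPS$ are $M\hat P_{ij}(L)$. The symbol of $A$ is
$$\hat A(t)=\begin{pmatrix}1&0&-1\\0&1&t\\-1&t&0\end{pmatrix},\qquad\det\hat A(t)=-(1+t^2).$$

**Definition 1.1.** A preconditioner $P$ is *admissible* if $\hat P$ is continuous on $\mathcal I$ and $\det\hat P$ is a nonzero constant. It has *degree at most $D$* if, in addition, the entries of $\hat P$ are polynomials of degree at most $D$. An admissible $P$ is *counter-triangular* if
$$\hat P(t)=\begin{pmatrix}0&0&-1/a_1\\0&1/a_2&x(t)\\-1/a_3&y(t)&z(t)\end{pmatrix}\tag{1.2}$$
with nonzero constants $a_1,a_2,a_3$. Symbols may depend on $\beta$ and $t_\pm$ in any way.

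A polynomial symbol is admissible exactly when its inverse is polynomial too. In that case $P^{-1}$ can be applied by solves with $M$ and products with $K$. All six preconditioners named above are admissible. Robust preconditioners that invert $M+\sqrt{\beta}K$ or a similar matrix, such as that of [12], are not.

Write $B(t)=\hat P(t)^{-1}\hat A(t)$. As in [15], we measure convergence on an inclusion set for the spectrum. We use the smallest set that is valid for all pairs $M,K$ with the given $t_\pm$:
$$\mathbb E(P)=\bigcup_{t\in\mathcal I}\operatorname{spec}B(t).$$
Define
$$\rho_k(P)=\min_{\deg p\le k,\ p(0)=1}\ \max_{s\in\mathbb E(P)}|p(s)|,\qquad\rho(P)=\lim_{k\to\infty}\rho_k(P)^{1/k},\qquad\mathcal N(P)=\frac1{\ln(1/\rho(P))}.$$
Thus $\mathcal N(P)$ is the asymptotic number of steps needed to gain a factor $e$.

Let $W=\operatorname{diag}(\omega_1M,\omega_2M,\omega_3M)$ with $\omega_j>0$, and let $E$ be an eigenvector matrix of $P^{-1}A$. The residuals of left-preconditioned GMRES in the $W$-norm satisfy [13]
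$$\|r_k\|_W/\|r_0\|_W\le\kappa_2(W^{1/2}E)\,\rho_k(P).\tag{1.3}$$
We denote by $\chi(P)$ the infimum of $\kappa_2(W^{1/2}E)$ over all such $W$ and $E$, with $\chi(P)=\infty$ if $P^{-1}A$ is not diagonalizable. Since $\chi(P)\le\kappa_2(M)^{1/2}\kappa_2(E)$, lower bounds on $\chi(P)$ also apply to the Euclidean condition numbers studied in [15].

Set $\Gamma(\xi)=(\xi-1)/(\xi+1)$ for $\xi>1$. Then
$$\frac{\xi-1}2\le\frac1{\ln(1/\Gamma(\xi))}\le\frac\xi2 .\tag{1.4}$$
On a positive interval with endpoint ratio $\tau$, the min-max value above is given by a Chebyshev polynomial and lies between $\Gamma(\sqrt\tau)^k$ and $2\Gamma(\sqrt\tau)^k$ [13]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Remark 1.1.** For $P_{BCT}$, $P_{BLT}$, $P_3$ and $P_4$, the eigenvalues of $B(t)$ are $1,1,1+t^2$. For $P_{BS}$ they are $1,1\pm\imath t$, and for $P_{BCD}$ they solve $(s-1)^3=t^2$. Apart from the point $1$, each set $\mathbb E(P)$ is therefore the preimage of $[1+t_-^2,1+t_+^2]$ under a polynomial of degree $j\le3$ that vanishes at $0$. The description of $\rho$ by Green's functions [3] gives $\rho(P)=\Gamma(\kappa^{1/2})^{1/j}$. Hence $\mathcal N(P)\asymp\kappa^{1/2}$ in all six cases when $\kappa\ge2$.

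Our main result is the following.

**Theorem 1.1.** *Let $\kappa\ge2$.*

1. *Every admissible $P$ satisfies $\rho(P)\ge\Gamma(\kappa^{1/6})$. This value is the infimum of $\rho(P)$ over the counter-triangular preconditioners of finite degree.*
2. *There is an absolute constant $\chi_0$ with the following property. For every integer $D\ge0$ and every $\chi_*\ge\chi_0$, the counter-triangular preconditioners of degree at most $D$ with $\chi(P)\le\chi_*$ satisfy*
$$\inf_P\mathcal N(P)\asymp\max\Big\{\kappa^{1/6},\ \frac{\kappa^{1/4}}{D+1},\ \frac{\kappa^{1/4}}{\sqrt{\chi_*}}\Big\}.\tag{1.5}$$

So multiples of $M$ alone already improve $\kappa^{1/2}$ to $\kappa^{1/4}$. A further gain by a factor $n$ costs degree of order $n$ and an eigenvector condition number of order $n^2$. The gain stops at $n\asymp\kappa^{1/12}$, however much work is spent on the lower blocks.

The middle term of (1.5) comes from a classical polynomial approximation argument, familiar from complex shifted Hermitian systems [5]. To our knowledge, the other two lower bounds and the family that attains all three are new.

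Section 2 proves Theorem 1.1. Section 3 transfers the lower bounds to GMRES on finite element matrices and gives an explicit preconditioner of degree zero. Section 4 concludes.

## 2. The Convergence Analysis for Admissible Preconditioners

We have $P^{-1}A=S\,[B_{ij}(L)]\,S^{-1}$, and $M^{1/2}LM^{-1/2}$ is symmetric. Hence $W^{1/2}P^{-1}AW^{-1/2}$ is orthogonally similar to
$$\bigoplus_{l=1}^m GB(t_l)G^{-1},\qquad G=\operatorname{diag}\big(\sqrt{\omega_1}/\alpha,\ \sqrt{\omega_2},\ \alpha\sqrt{\omega_3}\big).\tag{2.1}$$

### 2.1. Lower Bounds for the Convergence Factor

The first lemma is a polynomial analogue of Beurling's projection theorem [6]. Its proof closes the gaps of a set, as is done for inequalities of Pólya and Remez type [2]. We write $|Y|$ for Lebesgue measure.

**Lemma 2.1.** *Let $\mathbb E\subset\mathbb C\setminus\{0\}$ be compact, and suppose that $Y=\{\ln|s|:s\in\mathbb E\}$ satisfies $|Y|\ge\ln\tau>0$. Then every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\max_{\mathbb E}|p|\ge\Gamma(\sqrt\tau)^k$.*

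*Proof.* Write $p(s)=\prod_j(1-s/\zeta_j)$ and $\eta_j=\ln|\zeta_j|$. The function $\varphi(\xi)=|Y\cap(-\infty,\xi]|$ is nondecreasing and 1-Lipschitz. It is constant on the gaps of $Y$, so it maps $Y$ onto $[0,|Y|]$.

Let $s\in\mathbb E$ and $\xi=\ln|s|$. The number $\varphi(\xi)-\varphi(\eta_j)$ lies between $0$ and $\xi-\eta_j$. Therefore
$$|1-s/\zeta_j|\ge|1-e^{\xi-\eta_j}|\ge|1-e^{\varphi(\xi)-\varphi(\eta_j)}|.$$
The polynomial $q(s)=\prod_j(1-se^{-\varphi(\eta_j)})$ thus satisfies $q(0)=1$ and $\max_{[1,\tau]}|q|\le\max_{\mathbb E}|p|$. The Chebyshev bound on $[1,\tau]$ completes the proof. □

**Theorem 2.1.** *Let $P$ be admissible and $k\ge1$.*

1. *We have $\rho_k(P)\ge\Gamma(\kappa^{1/6})^k$.*
2. *If $P$ has degree at most $D$, then $\rho_k(P)\ge\Gamma(\kappa^{1/4})^{(2D+1)k}$.*
3. *If $P$ is counter-triangular and $\chi(P)<\kappa^{1/2}$, then $\rho_k(P)\ge\Gamma\big(\kappa^{1/4}\chi(P)^{-1/2}\big)^k$.*

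*Proof.* *Part 1.* Let $m_1(t)\le m_2(t)\le m_3(t)$ be the moduli of the eigenvalues of $B(t)$. They are positive and continuous, and their product is a constant multiple of $1+t^2$. Put
$$J_j=[\ln m_j(t_-),\ \ln m_j(t_+)],$$
with $J_j=\emptyset$ if the endpoints are in reverse order. By continuity, each $J_j$ lies in $Y=\{\ln|s|:s\in\mathbb E(P)\}$. The formula for the product gives
$$|J_1|+|J_2|+|J_3|\ge\ln\kappa.\tag{2.2}$$
Hence $|Y|\ge\frac13\ln\kappa$, and Lemma 2.1 applies.

*Part 2.* Bernstein's lemma [2] states that a polynomial $q$ of degree at most $N$ satisfies $|q(\imath)|\le R^N\max_{\mathcal I}|q|$, where $R>1$ is defined by
$$\frac{R+R^{-1}}2=\frac{|\imath-t_+|+|\imath-t_-|}{t_+-t_-}.$$
Since $t_+-t_-\ge|\imath-t_+|-|\imath-t_-|$, the right-hand side is at most $(\kappa^{1/2}+1)/(\kappa^{1/2}-1)$. This means that $R^{-1}\ge\Gamma(\kappa^{1/4})$.

Let $\deg p\le k$, $p(0)=1$ and $\epsilon=\max_{\mathbb E(P)}|p|$. By Cramer's rule, $B$ has polynomial entries of degree at most $2D+1$. So $F(t)=p(B(t))$ has entries of degree at most $N=(2D+1)k$.

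On $\mathcal I$ we have $|\operatorname{tr}F(t)^j|\le3\epsilon^j$, and hence $|\operatorname{tr}F(\imath)^j|\le3(\epsilon R^N)^j$ for all $j\ge1$. The spectral radius of $F(\imath)$ equals $\limsup_j|\operatorname{tr}F(\imath)^j|^{1/j}$, so it is at most $\epsilon R^N$. But $B(\imath)$ is singular, so $F(\imath)$ has the eigenvalue $p(0)=1$. Thus $\epsilon\ge R^{-N}$.

*Part 3.* Fix $W$ and $E$. Put $\chi=\kappa_2(W^{1/2}E)$ and $\tilde B=GBG^{-1}$. By (2.1), every polynomial $q$ satisfies
$$\|q(\tilde B(t_l))\|_2\le\chi\max_{\operatorname{spec}P^{-1}A}|q|.\tag{2.3}$$
Choose $q$ equal to $s$ on $\operatorname{spec}B(t_-)$ and to zero at the other eigenvalues of $P^{-1}A$. Then make the same choice with $1/s$ and $\operatorname{spec}B(t_+)$. As the blocks are diagonalizable, we obtain
$$\|\tilde B(t_-)\|_2\le\chi\,m_3(t_-),\qquad\|\tilde B(t_+)^{-1}\|_2\le\chi/m_1(t_+).$$

The first row of $\hat PB=\hat A$ shows that the last row of $B(t)$ is $a_1(-1,0,1)$. So the last row $\mathbf r^T$ of $\tilde B(t)$ does not depend on $t$. Consequently
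$$1=\|\mathbf r^T\tilde B(t_+)^{-1}\|_2\le\|\tilde B(t_-)\|_2\,\|\tilde B(t_+)^{-1}\|_2\le\chi^2\,\frac{m_3(t_-)}{m_1(t_+)}.$$
The intersection $J_1\cap J_2\cap J_3$ lies in $[\ln m_3(t_-),\ln m_1(t_+)]$, so its length is at most $2\ln\chi$. Every other point belongs to at most two of the $J_j$. Now (2.2) gives
$$\ln\kappa\le2|Y|+2\ln\chi .$$
Take the infimum over $W$ and $E$, and apply Lemma 2.1 with $\tau=\kappa^{1/2}/\chi(P)$. □

### 2.2. Preconditioners That Attain the Bounds

For the symbol (1.2), direct expansion gives
$$-\det(s\hat P-\hat A)=\prod_{j=1}^3\Big(\frac s{a_j}-1\Big)+zs\Big(\frac s{a_2}-1\Big)-(xs-t)(ys-t).\tag{2.4}$$
The next lemma is a pole placement result. It shows that the determinant is the only constraint on the characteristic polynomial.

**Lemma 2.2.** *Let $\gamma>0$, let $q_1,q_2$ be real functions on $\mathcal I$, and put*
$$\pi_t(s)=s^3-q_1(t)s^2+q_2(t)s-a_1a_2a_3(1+t^2).$$
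*Then $\pi_t$ is the characteristic polynomial of $B(t)$ for the choice*
$$x=-\frac\gamma{a_2},\qquad y=\frac1{a_2}\Big(t+\frac{\pi_t(a_2)}{a_1a_2a_3(t+\gamma)}\Big),\qquad z=a_2\Big(xy+\frac{a_1+a_2+a_3-q_1}{a_1a_2a_3}\Big).\tag{2.5}$$

*Proof.* The cubics (2.4) and $\pi_t/(a_1a_2a_3)$ have the same leading and constant coefficients. The formula for $z$ makes their coefficients of $s^2$ agree. The formulas for $x$ and $y$ make their values at $s=a_2\ne0$ agree. Hence the two cubics coincide. □

We also need a polynomial that rises quickly and then stays at a constant order.

**Lemma 2.3.** *For every integer $n\ge1$ there is a polynomial $F_n$ of degree $n$ with $F_n(u)\asymp\min\{n^2u,1\}$ on $[0,1]$. In particular, $F_n(0)=0$.*

*Proof.* For $u=\sin^2\psi$ with $0\le\psi\le\pi/2$, define
$$F_n(u)=\frac1n\sum_{j=1}^n\sin^2j\psi=\frac12-\frac{\sin n\psi\,\cos(n+1)\psi}{2n\sin\psi}.$$
This is a polynomial of degree $n$ in $u$, and $F_1(u)=u$. The upper bound follows from $|\sin j\psi|\le j\sin\psi$.

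If $n\sqrt u\ge2$, the second expression gives $F_n\ge\frac14$. Otherwise $\psi\le\pi/n$, so $\sin j\psi\ge\frac2\pi j\sqrt u$ for $j\le n/2$. Summing these terms gives $F_n\gtrsim n^2u$ for $n\ge2$. □

**Theorem 2.2.** *Let $n$ be an integer with $1\le n\le\kappa^{1/12}$. Put $\gamma=1+t_-$ and $W=\operatorname{diag}(2\beta M,\gamma^{-2}M,(2\beta)^{-1}M)$. There is a counter-triangular $P$ with the following properties.*

1. *Its degree is at most $2n-1$, and it is $0$ when $n=1$.*
2. *The set $\mathbb E(P)$ lies in a positive interval with endpoint ratio $\lesssim\kappa^{1/2}/n^2$.*
3. *The matrix $P^{-1}A$ has an eigenvector matrix $E$ with $\kappa_2(W^{1/2}E)\lesssim n^2$.*

*Consequently, for $0<\epsilon<1$, GMRES in the $W$-norm reduces every initial residual by the factor $\epsilon$ within $O(\kappa^{1/4}n^{-1}\ln(2n/\epsilon))$ steps.*

*Proof.* *Step 1: the sizes of the eigenvalues.* Put
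$$\Theta=2\kappa^{1/2},\qquad\tau=\Theta/n^2,\qquad c=\tau/n^4\ge1,\qquad\theta=1+t/\gamma .$$
Then $c\Theta^2=\tau^3$, and $1\le\theta\le\Theta$ on $\mathcal I$. Define the following polynomials in $t$:
$$w=1+\tau F_n(\theta/\Theta),\qquad g=\begin{cases}c+w,&n\ge2,\\c,&n=1,\end{cases}\qquad q_3=\frac{c(1+t^2)}{\gamma^2}.$$
On $\mathcal I$ we have
$$w\asymp\min\{\theta,\tau\},\qquad g\asymp c+w,\qquad q_3\asymp c\theta^2 .$$
The first relation is Lemma 2.3. The second also holds for $n=1$, where $c=\tau$. The third follows from $1+t^2\le(t+\gamma)^2\le8(1+t^2)$.

Let $\zeta=q_3/(gw)$. If $\theta\le\tau$, then $\zeta\asymp\min\{c,\theta\}$. If $\theta\ge\tau$, then $\zeta\asymp c\theta^2/\tau^2\in[c,\tau]$. In both cases
$$1\lesssim\zeta\lesssim w\lesssim g\lesssim\tau.\tag{2.6}$$
At the additional point $t=-\gamma$ we have $w=1$ and $g\asymp q_3\asymp c$. So $\zeta\asymp1$ there, and (2.6) holds as well.

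*Step 2: a cubic with separated real roots.* We force real roots by spreading the coefficients, as in Kurtz's criterion [9]. Put $\sigma_1=\zeta/C^3$, $\sigma_2=Cw$ and $\sigma_3=C^2g$. By (2.6), an absolute constant $C$ can be fixed so that $\sigma_2\ge8\sigma_1$ and $\sigma_3\ge8\sigma_2$ on $\mathcal I\cup\{-\gamma\}$. Let
$$\pi_t(s)=s^3-C^2g\,s^2+C^3gw\,s-q_3=s^3-\sigma_3s^2+\sigma_3\sigma_2s-\sigma_3\sigma_2\sigma_1 .$$
At the points $\sigma_1,\ 2\sigma_1,\ \sigma_2/2,\ 2\sigma_2,\ \sigma_3/2,\ \sigma_3$, this cubic has the signs $-,+,+,-,-,+$. Its roots are therefore positive and satisfy
$$s_1\asymp\zeta,\qquad s_2\asymp w,\qquad s_3\asymp g,\qquad s_2\ge2s_1,\qquad s_3\ge2s_2.\tag{2.7}$$

*Step 3: the preconditioner.* Choose
$$a_1=cn^2=\tau/n^2,\qquad a_2=s_1(-\gamma)\asymp1,\qquad a_3=\frac c{\gamma^2a_1a_2}.$$
Then $a_1a_2a_3(1+t^2)=q_3$, and we define $x,y,z$ by (2.5). Lemma 2.2, (2.6) and (2.7) prove assertion 2.

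The polynomial $t\mapsto\pi_t(a_2)$ has degree at most $2n$, and it vanishes at $t=-\gamma$ by the choice of $a_2$. So $y$ and $z$ are polynomials of degree at most $2n-1$.

If $n=1$, then $g$ is constant and $w$ is linear. In this case $\pi_t(a_2)/(a_1a_2a_3)$ is a quadratic with leading term $-t^2$. The terms in $t$ cancel in (2.5), so $y$ and $z$ are constants. This proves assertion 1.

*Step 4: the eigenvectors.* Fix $t\in\mathcal I$ and put
$$\mathbf v(s)=\big((1-s/a_1)(s/a_2-1),\ \ t-xs,\ \ s/a_2-1\big)^T.$$
The first two entries of $(s\hat P-\hat A)\mathbf v(s)$ vanish, and the third equals (2.4). Hence $\mathbf v(s_j)$ is an eigenvector of $B(t)$. For our weights, $G=\operatorname{diag}(1,1/\gamma,1)$ and $G\mathbf v(s)=H\boldsymbol\phi(s)$, where
$$H=\begin{pmatrix}0&0&-1\\1&1&0\\0&1&0\end{pmatrix},\qquad\boldsymbol\phi(s)=\Big(\theta,\ \frac{s-a_2}{a_2},\ \frac{(s-a_1)(s-a_2)}{a_1a_2}\Big)^T.$$

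Let $\{i,j,k\}=\{1,2,3\}$ and $\Delta_j=(s_j-s_i)(s_j-s_k)$. Expanding the Lagrange polynomial $(s-s_i)(s-s_k)/\Delta_j$ in the entries of $\boldsymbol\phi$ gives the coefficient vector
$$\boldsymbol\ell_j=\frac1{\Delta_j}\Big(\frac{(a_2-s_i)(a_2-s_k)}\theta,\ \ a_2(a_1+a_2-s_i-s_k),\ \ a_1a_2\Big)^T.$$
The $\boldsymbol\ell_j^T$ are thus the rows of $[\boldsymbol\phi(s_1),\boldsymbol\phi(s_2),\boldsymbol\phi(s_3)]^{-1}$.

Put $b=a_1+s_3$. Since $a_2\asymp1\lesssim s_1$, and by (2.7),
$$\|\boldsymbol\phi(s_j)\|_2\lesssim\theta+\frac{s_jb}{a_1},\qquad\|\boldsymbol\ell_j\|_2\lesssim\frac{s_is_k/\theta+b}{|\Delta_j|},\qquad|\Delta_j|\gtrsim s_3\max\{s_2,s_j\}.$$
Multiply the first two estimates and use $s_1s_2s_3=q_3\lesssim a_1\theta^2$. This gives
$$\|\boldsymbol\phi(s_j)\|_2\,\|\boldsymbol\ell_j\|_2\lesssim1+\frac\theta{s_2}\cdot\frac b{s_3}+\frac{b^2}{a_1s_3}.\tag{2.8}$$

We have $c\lesssim s_3\lesssim\tau$ and $a_1=cn^2=\tau/n^2$. So $a_1/s_3\lesssim n^2$ and $s_3/a_1\lesssim n^2$, and the last term of (2.8) is $\lesssim n^2$. For the middle term there are two cases.

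- If $\theta\le\tau$, then $\theta/s_2\lesssim1$ and $b/s_3\lesssim n^2$.
- If $\theta\ge\tau$, then $s_2\asymp s_3\asymp\tau$. So $\theta/s_2\lesssim\Theta/\tau=n^2$ and $b/s_3\lesssim1$.

Hence (2.8) is $\lesssim n^2$.

Scale each $\boldsymbol\phi(s_j)$ to unit length and multiply by the fixed matrix $H$. The resulting eigenvector matrix of $GB(t)G^{-1}$ has norm $\lesssim1$, and its inverse has norm $\lesssim n^2$, uniformly in $t$. Assertion 3 follows from (2.1). The step count follows from (1.3) and (1.4). □

*Proof of Theorem 1.1.* The inequality in part 1 is contained in Theorem 2.1. To show that it is sharp, fix $\delta>0$ and choose $a_1a_2a_3=(1+\delta)(1+2\delta)$. Lemma 2.2 provides a constant $x$ and continuous $y,z$ for which the eigenvalues of $B(t)$ are
$$(1+j\delta)(1+t^2)^{1/3},\qquad j=0,1,2.$$
These are real and simple on the compact interval $\mathcal I$. If $y$ and $z$ are replaced by sufficiently close real polynomials, the eigenvalues stay real and lie in a positive interval with endpoint ratio $(1+3\delta)\kappa^{1/3}$. Letting $\delta\to0$ proves part 1.

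The lower bound in (1.5) follows from Theorem 2.1 and (1.4). Indeed, $\xi-1\asymp\xi$ for $\xi\ge2^{1/6}$, and the third term matters only when it exceeds the first.

For the upper bound, let $\chi_0\ge1$ be the constant in assertion 3 of Theorem 2.2. Apply that theorem with
$$n=\Big\lfloor\min\big\{\kappa^{1/12},\ \max\{1,(D+1)/2\},\ (\chi_*/\chi_0)^{1/2}\big\}\Big\rfloor\ge1 .$$
The resulting $P$ has degree at most $D$ and satisfies $\chi(P)\le\chi_*$ and $\mathcal N(P)\lesssim\kappa^{1/4}/n$. □

**Remark 2.1.** Continuity cannot be removed from part 1. With discontinuous symbols, Lemma 2.2 allows one eigenvalue equal to $1$, one in $[1,1+\delta]$, and one in a finite set of powers of $1+\delta$. Finitely many points do not affect $\rho$, so $\rho(P)$ can be arbitrarily small. On a fixed mesh, polynomials of very high degree can interpolate such a symbol. This is why Theorem 3.1 below restricts the degree.

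**Remark 2.2.** The decomposition (2.1) also clarifies the two estimates in [15]. Take $\omega_1=\omega_2=\omega_3=1$, and let $\mu$ be an eigenvalue of $M^{-1}K$.

For $P_{BCT}$, the corresponding block is $I+2\beta(\mu^2,\mu,-1)^T\mathbf e_1^T$. Its eigenvectors are $(1,\mu^{-1},-\mu^{-2})^T$, $\mathbf e_2$ and $\mathbf e_3$. With this scaling,
$$\kappa_2(E)\le\kappa_2(M)^{1/2}\Big(1+\sqrt{\mu_{\min}^{-2}+\mu_{\min}^{-4}}\Big)^2.$$
On quasi-uniform meshes this is bounded independently of $h$, whereas the bound in [15, Theorem 2.2] grows like $h^{-4}$.

For $P_{BCD}$, the block is $I+Z$, where
$$Z=-\mu\,\mathbf e_1\mathbf e_2^T+\mu\,\mathbf e_2\mathbf e_3^T-2\beta\,\mathbf e_3\mathbf e_1^T.$$
Here $Z^3=2\beta\mu^2I$ and $\|Z^2\|_2\ge\mu^2$. In (2.3), take $q=(s-1)^2$ on the spectrum of this block and $q=0$ at the other eigenvalues. Then every eigenvector matrix satisfies
$$\kappa_2(E)\ge\kappa_2(M)^{-1/2}\big(\mu_{\max}/(2\beta)\big)^{2/3}.$$
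So no bound independent of $\beta$ is possible. The block diagonal matrix estimated in [15, Theorem 2.1] is not an eigenvector matrix of $P_{BCD}^{-1}A$.

## 3. Results for the Finite Element Example

The quantity $\rho_k(P)$ refers to a whole interval, whereas a finite element matrix has finitely many eigenvalues. We now show that the lower bounds hold for GMRES itself on the standard test matrices.

**Example 3.1.** *Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$ and Dirichlet boundary conditions. Let $M$ and $K$ be the $Q_1$ mass and stiffness matrices on the uniform mesh of size $h$.*

The proof combines a sampling estimate of Ehlich–Zeller type [4] with a minimax argument of the kind used in [7].

**Theorem 3.1.** *In Example 3.1, let $P$ be admissible of degree at most $D$, and let $1\le k\le1/(33(2D+1)h)$. For every right-hand side of (1.1) there is an initial guess for which left-preconditioned GMRES, in the Euclidean norm, satisfies*
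$$\frac{\|r_k\|_2}{\|r_0\|_2}\ge\frac{\rho_k(P)}{2\sqrt3}.$$
*Each bound of Theorem 2.1 may be inserted here under its own hypotheses.*

*Proof.* For $1\le j<1/h$, let $\mathbf q_j$ be the normalized tensor product sine vector with index $(j,\dots,j)$. These vectors are orthonormal eigenvectors of $L$, with eigenvalues
$$\tilde t_j=\frac{6d\alpha}{h^2}\,\frac{1-\cos j\pi h}{2+\cos j\pi h}=T\sin^2\psi_j,\qquad T=\frac{12d\alpha}{h^2},\qquad\tan\psi_j=\frac{\tan(j\pi h/2)}{\sqrt3}.$$
The extreme eigenvalues $t_\pm$ are among them, so $\mathcal I\subset[0,T]$.

The map $\vartheta\mapsto\arctan(\tan\vartheta/\sqrt3)$ has derivative at most $\sqrt3$. Hence, for each $i\in\{1,2,3\}$, every point of $[0,\pi/2]$ lies within $3\sqrt3\pi h/2$ of some $\psi_j$ with $j\equiv i\pmod3$.

Let $q$ be a polynomial of degree at most $N=(2D+1)k$. Then $q(T\sin^2\psi)$ is a trigonometric polynomial of degree at most $2N$. By Bernstein's inequality [2], its derivative is bounded by $2N\max_{[0,T]}|q|$. Since $3\sqrt3\pi Nh\le3\sqrt3\pi/33<\frac12$, it follows that
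$$\max_{[0,T]}|q|\le2\max_{j\equiv i\ (\mathrm{mod}\ 3)}|q(\tilde t_j)|.\tag{3.1}$$

Let $\tilde B=GBG^{-1}$ with $G=\operatorname{diag}(\alpha^{-1},1,\alpha)$, so that
$$P^{-1}A(\mathbf v\otimes\mathbf q_j)=(\tilde B(\tilde t_j)\mathbf v)\otimes\mathbf q_j\qquad\text{for all }\mathbf v\in\mathbb R^3.$$
Let $i(j)\in\{1,2,3\}$ be the residue of $j$ modulo $3$, and let $p$ have degree at most $k$ with $p(0)=1$. Apply (3.1) to $\mathbf a^*p(\tilde B(t))\mathbf e_i$ for all unit vectors $\mathbf a$. This bounds each of the three columns of $p(\tilde B(t))$, and so
$$\rho_k(P)\le\max_{t\in\mathcal I}\|p(\tilde B(t))\|_2\le2\sqrt3\,\max_j\|p(\tilde B(\tilde t_j))\mathbf e_{i(j)}\|_2.\tag{3.2}$$

Now consider
$$\sum_j\nu_j\,\|p(\tilde B(\tilde t_j))\mathbf e_{i(j)}\|_2^2,$$
where $\nu$ ranges over the probability vectors. This function is convex and continuous in $p$, and linear in $\nu$ on a compact simplex. By the minimax theorem and (3.2), there is a single $\nu$ for which it is at least $\rho_k(P)^2/12$ for every such $p$.

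The sum equals $\|p(P^{-1}A)r_0\|_2^2$ for the unit vector $r_0=\sum_j\sqrt{\nu_j}\,\mathbf e_{i(j)}\otimes\mathbf q_j$. Since $P^{-1}A$ is nonsingular, some initial guess has the preconditioned residual $r_0$. □

For instance, let $0<\epsilon<1/(2\sqrt3)$. By (1.4), any admissible $P$ of degree at most $D$ needs at least
$$\min\Big\{\frac1{33(2D+1)h},\ \ \frac{\kappa^{1/6}-1}2\,\ln\frac1{2\sqrt3\,\epsilon}\Big\}$$
steps to guarantee the reduction $\epsilon$ from every initial guess. This is a worst-case statement, and particular data may converge faster.

The constants in Theorem 2.2 were not optimized. The following small change to $P_{BCD}$ has explicit constants and still costs three mass solves.

**Proposition 3.1.** *For any symmetric positive definite $M$ and $K$, let $a=8(1+t_+)$ and*
$$P_*=\begin{pmatrix}0&0&-M/a\\0&M&0\\-M&\sqrt{2/\beta}\,M&0\end{pmatrix}.$$
*Then $P_*^{-1}A$ is diagonalizable, $\mathbb E(P_*)\subset[2/5,a]$, and $\mathcal N(P_*)\le\sqrt{5(1+t_+)}$. If $t_-\le1$, this bound is at most $\sqrt{10}\,\kappa^{1/4}$.*

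*Proof.* Here $a_1=a$, $a_2=a_3=1$, $x=z=0$ and $y=2$. So (2.4) becomes
$$\Phi(s)=t(2s-t)-(1-s/a)(s-1)^2.$$
Since $t(2s-t)\le s^2$ and $a\ge8$, we have $\Phi(2/5)<0$. Moreover,
$$\Phi(1+t)\ge2t>0,\qquad\Phi(a/2)\le at-\frac{(a-2)^2}8<0,\qquad\Phi(a)=t(2a-t)>0 .$$
Thus $\Phi$ has three simple roots in $(2/5,a)$. The bound on $\mathcal N(P_*)$ follows from (1.4). If $t_-\le1$, then $1+t_+\le2\kappa^{1/2}$. □

Table 3.1 evaluates the closed formulas above. Its entries are rounded and are not measured iteration counts.

Table 3.1: Values and bounds for $\mathcal N(P)$ in Example 3.1 with $d=2$ and $\beta=10^{-6}$.

| $h$ | $2^{-6}$ | $2^{-8}$ | $2^{-10}$ |
|---|---|---|---|
| $P_{BCT}$ | $69$ | $1.1\times10^3$ | $1.8\times10^4$ |
| $P_*$, upper bound | $27$ | $106$ | $422$ |
| Degree $0$, lower bound | $5.9$ | $24$ | $94$ |
| Infimum over all degrees | $2.6$ | $6.5$ | $16$ |

## 4. Conclusion

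For counter-triangular preconditioners with mass matrices on the counter-diagonal and polynomial lower blocks, formula (1.5) gives the optimal relation between the convergence factor, the degree and the block-weighted eigenvector condition number, up to absolute constants.

On quasi-uniform meshes with $h^4\ll\beta\le1$, the known preconditioners of Remark 1.1 have $\mathcal N\asymp\beta^{1/2}h^{-2}$. Mass blocks alone achieve $\beta^{1/4}h^{-1}$, and no admissible preconditioner does better than $\beta^{1/6}h^{-2/3}$. The last limit is set by the determinant, so passing it with continuous symbols requires changing the counter-diagonal structure.

The transfer of the lower bounds to GMRES residuals was proved for uniform $Q_1$ meshes and for the stated range of steps. We leave its extension to unstructured meshes open.

## References

[1] Z.-Z. Bai, Block preconditioners for elliptic PDE-constrained optimization problems, *Computing*, **91** (2011), 379-395.

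[2] P. Borwein and T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York (1995).

[3] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.*, **40** (1998), 547-578.

[4] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.*, **86** (1964), 41-44.

[5] R. Freund, On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices, *Numer. Math.*, **57** (1990), 285-312.

[6] J.B. Garnett and D.E. Marshall, Harmonic Measure, Cambridge University Press, Cambridge (2005).

[7] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.*, **15** (1994), 348-358.

[8] Y.-F. Ke and C.-F. Ma, Some preconditioners for elliptic PDE-constrained optimization problems, *Comput. Math. Appl.*, **75** (2018), 2795-2813.

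[9] D.C. Kurtz, A sufficient condition for all the roots of a polynomial to be real, *Amer. Math. Monthly*, **99** (1992), 259-263.

[10] U. Langer, R. Löscher, O. Steinbach and H. Yang, Robust finite element discretization and solvers for distributed elliptic optimal control problems, arXiv:2207.04664 (2022).

[11] H. Mirchi and D.K. Salkuyeh, A new preconditioner for elliptic PDE-constrained optimization problems, arXiv:1911.05807 (2019).

[12] J.W. Pearson and A.J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, *Numer. Linear Algebra Appl.*, **19** (2012), 816-829.

[13] Y. Saad, Iterative Methods for Sparse Linear Systems, Second Ed., SIAM, Philadelphia (2003).

[14] G. Zhang and Z. Zheng, Block-symmetric and block-lower-triangular preconditioners for PDE-constrained optimization problems, *J. Comput. Math.*, **31** (2013), 370-381.

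[15] X. Zhang and Y. Huang, On block preconditioners for PDE-constrained optimization problems, *J. Comput. Math.*, **32** (2014), 272-283.
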